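# A Short Proof of Screening Consistency for Massive Data Analysis by Subsampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a dataset is too large for memory, its features can be screened on repeated subsamples. Zhu, Pan, Wu, and Wang (2022) stated that three $R$-squared measures computed in this way are screening consistent under random and sequential subsampling. We give one short, self-contained proof for all three measures, both schemes, and both quantitative and qualitative features. It rests on a deterministic bound for the derivatives of the jackknife. We assume that the standardized quantitative features and response are uniformly sub-Gaussian, and our dimension conditions follow from the original ones. The printed theorem needs two corrections, which we justify by counterexamples: the subsampling bias must be small relative to the threshold, and the model size bound must account for the threshold and the scale of the response. For independent covariates we obtain the original bias orders. Arbitrary dependence costs at most a logarithmic factor in the bias of rare levels.

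**KEYWORDS:** Concentration inequality; Feature screening; Jackknife; Massive dataset; Subsampling

## 1. Introduction

Many datasets have too many records to load into memory and too many features to enter a regression. Marginal screening deals with the features by discarding those that are weakly associated with the response (Fan and Lv 2008; Fan and Song 2010). Distributed computation (Li et al. 2020) and subsampling from the hard drive (Pan et al. 2021) deal with the records.

Zhu, Pan, Wu, and Wang (2022), henceforth ZPWW, combined screening with subsampling. They studied a simple average of subsample $R$-squared values (AVS), a jackknife debiased average (DAS), and an aggregated moment measure (AMS). Their main result, Theorems 6 and 7, says that thresholding these measures keeps every important feature and few features in total. The argument passes through separate convergence theorems for the different measures and sampling schemes, and uses higher-order Taylor expansions for DAS. It occupies Appendices B–E of their supplement. We have not seen that supplement, so our comparison relies on the description in their article. We know of no other proof.

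The tools used here have a long history. Bias reduction by the jackknife goes back to Quenouille (1956). Jiao and Han (2020) bounded the remaining bias in the binomial model, and Wu, Zhu, and Wang (2023) analyzed the subsample average of one jackknifed smooth statistic. Maurer (2022) controlled incomplete $U$-statistics by fixing the design and counting how often each observation is used. We borrow that device; see also Ke (2026). Our concentration lemma is a standard unbounded version of the inequality of McDiarmid (1989), in the line of Kontorovich (2014), Maurer and Pontil (2021), and Birrell (2026). Replacing one observation at a time is the method of Lindeberg (1922). The eigenvalue bound on the model size follows Fan and Song (2010).

Our proof combines these tools through three observations.

*The jackknife is as stable as a mean.* After a smooth cutoff, the $q$th derivatives of a jackknifed function of $n$-sample means are $O(n^{-q})$ for $q\le4$. This one bound gives the concentration, the bias, and the effect of repeated rows.

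*The sampling scheme enters only through counts.* Once the sampled indices are fixed, each measure is a function of independent rows. Random and sequential subsampling then have the same proof.

*Qualitative features need no separate theory.* An identity writes their $R$-squared as a weighted sum of smooth functions of at most four means.

We make three contributions. First, we prove uniform convergence and screening consistency for uniformly sub-Gaussian data, under dimension conditions implied by those of ZPWW. Second, we show that their Theorems 6 and 7 are false as printed. What we prove is the corrected statement, in which the threshold dominates the bias and the size bound accounts for the threshold and the scale of the response. Third, we allow arbitrary dependence among the covariates, at the price of at most a logarithmic factor in the bias of rare levels.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 is a short discussion. The Appendices contain the proofs, none of which uses a result of ZPWW.

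## 2. Feature Screening for Massive Data

### 2.1. Model and Notations

The data are $N$ independent copies, called rows, of $(X,Z,Y)$. The features $X_1,\dots,X_{p_1}$ are quantitative. The feature $Z_j$, $j\le p_2$, has $l_j$ levels, with dummies $\mathcal Z_{jl}=I(Z_j=l)$ and probabilities $\pi_{jl}>0$. The model is
$$Y=\beta_0+\sum_{j}\beta_jX_j+\sum_j\sum_{l<l_j}\gamma_{jl}\mathcal Z_{jl}+\varepsilon,$$
with $\varepsilon$ independent of the features. We standardize so that $EY=EX_j=0$ and $EX_j^2=1$, and write $\sigma_y^2=EY^2$.

The two types of features are screened separately, so we fix one type throughout.

* For the quantitative type, put $p=p_1$, $L=\pi_{\min}=1$, and $\mathcal M_T=\{j:\beta_j\ne0\}$. Sums over levels are then empty.
* For the qualitative type, put $p=p_2$, $L=\max_jl_j$, $\pi_{\min}=\min_{j,l}\pi_{jl}$, and $\mathcal M_T=\{j:\gamma_{jl}\neq0\text{ for some }l\}$.

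Let $p\ge2$ and $t=\log(pL)$. All parameters may depend on $N$. We write $x\ll y$ for $x/y\to0$ and $|\cdot|$ for the $\ell_1$ norm. Constants $C$ do not depend on $N$, $j$, or $l$.

### 2.2. Subsampling Schemes

Independently of the data, we draw $B$ independent lists $S_1,\dots,S_B$ of $n$ row indices. As in ZPWW, $n\to\infty$ and $nB\le N$. In random addressing sampling (RAS), the indices are drawn uniformly with replacement. In sequential addressing subsampling (SAS), each list is uniform among the $N-n+1$ blocks of consecutive indices. The preliminary shuffle in SAS does not change the law of the data.

### 2.3. Feature Screening Measures

Let $\langle\cdot\rangle_S$ denote the average over a list $S$, counting repetitions. We omit $S$ when it is clear. With $\hat\sigma^2=\langle Y^2\rangle-\langle Y\rangle^2$, the marginal $R$-squared for the two types is
$$R_j^2(S)=\frac{\langle X_jY\rangle^2}{\langle X_j^2\rangle\hat\sigma^2}\qquad\text{or}\qquad R_j^2(S)=\sum_{l<l_j}\frac{\langle \mathcal Z_{jl}Y\rangle^2}{\langle \mathcal Z_{jl}\rangle\hat\sigma^2}.\tag{2.1}$$
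It may be given any value when a denominator vanishes. Its population version $\mathcal R_j^2$ replaces averages by expectations.

For any statistic $G(S)$, define
$$G_{\rm AVS}=\frac1B\sum_{k=1}^BG(S_k),\qquad G_{\rm DAS}=\frac1B\sum_{k=1}^B\Big\{nG(S_k)-\frac{n-1}n\sum_{a=1}^nG(S_{k,-a})\Big\},$$
where $S_{k,-a}$ is $S_k$ without its $a$th entry. Let $G_{\rm AMS}$ be $G$ evaluated on the pooled list of all $nB$ indices. Write $\widehat R_j^2$ for any of the three versions of $R_j^2$. A threshold $c>0$ selects the model $\widehat{\mathcal M}=\{j:\widehat R_j^2\ge c\}$.

**Remark 1.** These are the conventions of the theory in ZPWW. Their Theorem 1 has the limit $\mathcal R_j^2$, and their Section 3.1 treats AMS under RAS as one subsample of size $nB$. Their Section 2 also mentions centering each subsample, and their (2.6) averages the subsample variances of $Y$ instead of pooling. Appendix D treats these variants.

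## 3. Theoretical Property

### 3.1. Technical Conditions

**Assumption 1 (Sub-Gaussian distribution).** For a fixed $K_0$, $E\exp(V^2/K_0^2)\le2$ for $V=Y/\sigma_y$ and for every $V=X_j$.

**Assumption 2 (Dimensionality).**

(a) For a fixed $\nu\in(0,1/2)$, $L^2t\ll nBN^{-2\nu}$ and $t\ll nB\pi_{\min}$.

(b) For AVS and DAS, also $(t+\log N)\log N\ll n\pi_{\min}$.

ZPWW assume independent sub-Gaussian covariates and noise, with $\sigma_y^2<\infty$. We read this as including a sub-Gaussian constant for $Y/\sigma_y$ that does not grow with $N$, and Assumption 1 makes that explicit. For independent covariates and fixed $\sigma_y$, it holds whenever $\sum_j\max_l\gamma_{jl}^2$ is bounded.

Assumption 2 follows from their conditions. Their Assumptions 2 and 4 each give (a) directly, and their Assumptions 3 and 5 each give its first half. Their Assumption 5(b) contains
$$t+\log N\ll(n\pi_{\min})^{1/2}.\tag{3.1}$$
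Their Assumptions 3 and 5(a) give $t+\log B\ll(n\pi_{\min})^{1/2}$ and $N^{2\nu}\ll Bn\pi_{\min}$, and taking logarithms in the latter yields (3.1) again. In turn, (3.1) implies (b) and the second half of (a). The value $\nu=0$ cannot occur in their screening theorems, because their Assumption 7 would then require $\mathcal R_j^2\to\infty$.

To describe the bias, put $u_j=\{Y-E(Y\mid Z_j)\}/\sigma_y$. Let $\kappa_{jl}$ be the least $\kappa\ge1$ such that $E\{\exp(u_j^2/\kappa^2)\mid Z_j=l\}\le2$. Define
$$b_{\rm AMS}=0,\qquad b_{\rm AVS}=\frac1n\max_j\Big(1+\sum_{l<l_j}\kappa_{jl}^2\Big),\qquad b_{\rm DAS}=\frac1{n^2}\max_j\Big(1+\sum_{l<l_j}\frac{\kappa_{jl}^2}{\pi_{jl}}\Big),$$
and let $b$ be the value for the measure in use. For quantitative features, $b_{\rm AVS}=n^{-1}$ and $b_{\rm DAS}=n^{-2}$.

By convexity, $E\exp\{u_j^2/(2K_0)^2\}\le2$. If the covariates are independent, then $u_j$ is independent of $Z_j$, so $\kappa_{jl}\le C$. In that case $b_{\rm AVS}=O(L/n)$ and $b_{\rm DAS}=O(n^{-2}\max_j\sum_l\pi_{jl}^{-1})$, which are the orders in ZPWW. Under any dependence, $E[\exp\{u_j^2/(2K_0)^2\}\mid Z_j=l]\le2/\pi_{jl}$, and Jensen's inequality gives
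$$\kappa_{jl}^2\le C\log(2/\pi_{jl}).\tag{3.2}$$

### 3.2. Convergence Properties Under RAS and SAS

We work with one class of statistics. Let $W\in\mathbb R^d$ be a function of one row, let $\mu=EW$, and let $0<\pi\le1$. Call $G(S)=g(\langle W\rangle_S)$ *$\pi$-regular* if
$$E|W|^q\le q!\,K^q\pi^{1-q}\qquad(q=1,2,\dots)\tag{3.3}$$
and the partial derivatives of $g$ of orders $0$ to $5$ are continuous and bounded by $K$ on $\{x:|x-\mu|\le1/K\}$. Here $K$ and $d$ are fixed. A typical variable satisfying (3.3) is $\mathcal Z_{jl}/\pi_{jl}$, with $\pi=\pi_{jl}$.

We begin with a single subsample. The first lemma is deterministic.

**Lemma 1.** Let $g\in C^5(\mathbb R^d)$ vanish for $|x|>K$ and have partial derivatives of orders $0$ to $5$ bounded by $K$. For $n\ge2$ and $w_1,\dots,w_n\in[0,\infty)^d$, with mean $\bar w$ and leave-one-out means $\bar w_{-a}$, put
$$T_1=g(\bar w),\qquad T_2=ng(\bar w)-\frac{n-1}{n}\sum_{a=1}^ng(\bar w_{-a}).$$

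(a) Every partial derivative of $T_1$ or $T_2$ of order $q\in\{1,2,3,4\}$ is bounded by $Cn^{-q}$.

(b) The Hessian $\nabla_a^2T_2$ in a single argument $w_a$ vanishes when $w_1=\dots=w_n$.

Appendix A.1 contains the proof. Nonnegativity and compact support will cost nothing, since we can split $W$ into positive and negative parts and cut $g$ off away from $\mu$.

**Lemma 2.** Let $g$ be as in Lemma 1. Let $W_1,W_2,\dots$ be iid in $[0,\infty)^d$, with mean $\mu$, and satisfy (3.3). For $s=1,2$, put $\theta_s=ET_s(W_1,\dots,W_n)$.

(a) $|\theta_s-g(\mu)|\le C(n\pi)^{-s}$.

(b) If a fixed list $(i_1,\dots,i_n)$ has $D$ tied pairs, that is, pairs $a<a'$ with $i_a=i_{a'}$, then $|ET_s(W_{i_1},\dots,W_{i_n})-\theta_s|\le CD/(n^2\pi)$.

This is proved in Appendix A.2. Next, let $m_i$ count the occurrences of row $i$ in $S_1,\dots,S_B$, and let $\bar D$ be the average number of tied pairs per list. The following lemma, proved in Appendix A.3, is all we need to know about the sampling scheme.

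**Lemma 3.** Under RAS or SAS, $\sum_im_i^2=O_p(nB)$, $\max_im_i=O_p(\log N)$, and $\bar D=O_p(n^2/N)$.

These lemmas give one convergence theorem for all regular statistics, with rate
$$r(\pi)=\Big(\frac{t}{nB\pi}\Big)^{1/2}+\frac{t\log N}{nB\pi}.$$

**Theorem 1.** Let Assumption 2(b) hold. Consider at most $2e^t$ statistics $G=g(\langle W\rangle)$, each $\pi_G$-regular for some $\pi_G\ge\pi_{\min}$. Let $(\widehat G,s)$ be $(G_{\rm AVS},1)$ or $(G_{\rm DAS},2)$. Under RAS or SAS, there are nonrandom $\Delta_G$ with $|\Delta_G|\le C(n\pi_G)^{-s}$ such that
$$\max_G\,|\widehat G-g(\mu)-\Delta_G|/r(\pi_G)=O_p(1).$$

Appendix A.4 gives the proof. Appendix A.5 applies it to $R_j^2$ and treats AMS directly, with the following result.

**Theorem 2 (Uniform convergence).** Let Assumptions 1 and 2 hold. For each measure, under RAS or SAS, there are nonrandom $\Delta_j$ with $\max_j|\Delta_j|\le Cb$ such that
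$$\max_j|\widehat R_j^2-\mathcal R_j^2-\Delta_j|=o_p(N^{-\nu}).$$

For $\nu>0$ and the measures of Section 2.3, this gives the conclusions of Theorems 1 and 3 of ZPWW. It gives those of their Theorems 2 and 4 when the $\kappa_{jl}$ are bounded, in particular for independent covariates.

### 3.3. Screening Consistency

Let $\mathcal X^*$ collect the $X_j$ and the $\mathcal Z_{jl}/\sqrt{\pi_{jl}}$, $l<l_j$.

**Assumption 3 (Correlation).** The largest eigenvalue of $\Sigma={\rm cov}(\mathcal X^*)$ is at most $\tau_{\max}$.

This is the first half of Assumption 6 of ZPWW; the second half is not needed. Put $R_{\min}=\min_{j\in\mathcal M_T}\mathcal R_j^2$ and $m_{\max}=4\tau_{\max}\sigma_y^2/R_{\min}$. The minimum may also be taken over both types, as in ZPWW.

**Theorem 3 (Screening consistency).** Let Assumptions 1–3 hold and fix $\eta>0$. For each measure, under RAS or SAS, the following hold.

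(a) If $R_{\min}>2c$ and $R_{\min}\gg N^{-\nu}+b$, then
$$P(\mathcal M_T\subset\widehat{\mathcal M})\to1.\tag{3.4}$$

(b) If $c\gg N^{-\nu}+b$, then $P\{|\widehat{\mathcal M}|<(1+\eta)\tau_{\max}/c\}\to1$. If in addition the covariates are independent, then $P(|\widehat{\mathcal M}|\le\tau_{\max}/R_{\min})\to1$.

In particular, when $c\gg N^{-\nu}+b$,
$$P(|\widehat{\mathcal M}|<m_{\max})\to1\tag{3.5}$$
provided that $4\sigma_y^2c\ge(1+\eta)R_{\min}$, or that the covariates are independent and $\sigma_y^2>1/4$.

Appendix B contains the proof. Applied once to each type of feature, (3.4) and (3.5) are the conclusions of Theorems 6 and 7 of ZPWW.

**Remark 2.** Theorem 3 makes two corrections. First, Assumption 7 of ZPWW asks that the threshold and the bias order both dominate $N^{-\nu}$, but never compares the two. We require the bias to be the smaller one, as their Remark 5 suggests. Second, their $m_{\max}$ ignores the threshold and depends on the units of $Y$, which explains the proviso in (3.5). The next section shows that neither correction can be omitted.

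## 4. Counterexamples

**Example 1 (Bias).** Let $X_1,\dots,X_p,\varepsilon$ be independent standard normal, and let $Y=\rho X_1+(1-\rho^2)^{1/2}\varepsilon$. Take
$$\rho=n^{-3},\quad p=n^7,\quad N=n^{28},\quad B=N/n,\quad\nu=1/4,\quad c=n^{-6}/3.$$
Add two independent, balanced, irrelevant binary features. Assumptions 1–7 of ZPWW then hold with their $\delta=1/4$. Here $R_{\min}=n^{-6}$ and $m_{\max}=4n^6$.

Suppose first that $\rho=0$. On $n$ distinct rows, $R_j^2$ is a squared cosine, with conditional mean $1/n$ given the responses, times $\langle Y^2\rangle/\hat\sigma^2=1+\chi_1^2/\chi_{n-1}^2$. Hence $nER_j^2=1+1/(n-3)$, and the jackknifed value has mean $-1/\{(n-3)(n-4)\}$.

In Appendix A.4, AVS and DAS are centered at the corresponding means after a cutoff. The cutoff changes these means by an exponentially small amount, by Lemma 4 and the Cauchy–Schwarz inequality. Passing to $\rho=n^{-3}$ with the same cutoff changes them by $O(n^{-3})$, by Lemma 1(a). Thus, uniformly in $j$,
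$$R^2_{j,\rm AVS}=n^{-1}\{1+o_p(1)\},\qquad R^2_{j,\rm DAS}=-n^{-2}\{1+o_p(1)\}.$$
With probability tending to one, DAS misses $X_1$, and AVS keeps all $n^7>m_{\max}$ quantitative features.

**Example 2 (Model size).** Let $X_1,\xi_2,\dots,\xi_{101},\varepsilon$ be independent standard normal. Put $Y=(X_1+\varepsilon)/\sqrt2$ and $X_j=0.1X_1+\sqrt{0.99}\,\xi_j$ for $j\ge2$. We may take $\tau_{\max}=3$, so $R_{\min}=1/2$ and $m_{\max}=24$. Every $\mathcal R_j^2$ is at least $0.005$. By Theorem 2, the threshold $c=0.001$ keeps all 101 features with probability tending to one.

The scale matters even for independent covariates. Multiplying $Y$ by a small constant leaves $\widehat{\mathcal M}$, $R_{\min}$, and $\tau_{\max}$ unchanged. If $R_{\min}$ is fixed, it makes $m_{\max}<1$, and then (3.4) and (3.5) cannot both hold.

## 5. Discussion

For uniformly sub-Gaussian data, the corrected screening theorem follows from one derivative bound, one counting lemma, and a martingale form of Bernstein's inequality. No bias coefficient has to be computed.

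Three questions seem worth pursuing. First, Theorem 1 applies to any regular statistic and any data-independent design satisfying Lemma 3, so other screening measures could be examined in the same way. Second, we have not determined whether the factors $\kappa_{jl}^2$ in $b_{\rm DAS}$ are needed for dependent covariates with rare levels. Third, dependent rows would require substitutes for Lemmas 2 and 4.

## Appendix A. Proofs of the Convergence Properties

### A.1. Proof of Lemma 1

The claim for $T_1$ is the chain rule. Consider a derivative $\partial$ of order $q$ that involves exactly the arguments $w_a$, $a\in A$. Let $h$ be the corresponding derivative of $g$. Then
$$\partial T_2=n^{1-q}h(\bar w)-\frac{(n-1)^{1-q}}n\sum_{a\notin A}h(\bar w_{-a})
=\alpha h(\bar w)+\frac{(n-1)^{1-q}}n\sum_{a\notin A}\{h(\bar w)-h(\bar w_{-a})\},$$
where
$$\alpha=n^{1-q}\{1-(1-|A|/n)(1-1/n)^{1-q}\}=O(n^{-q}).$$
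If $q=2$ and $|A|=1$, then $\alpha=0$, which proves (b).

For (a), it remains to show that $\sum_a|h(\bar w)-h(\bar w_{-a})|\le C$. We use the fact that $|\cdot|$ is additive on $[0,\infty)^d$.

If $|\bar w|\le2K$, the bound holds because $h$ is $K$-Lipschitz and
$$\sum_a|\bar w-\bar w_{-a}|=\sum_a\frac{|w_a-\bar w|}{n-1}\le\frac{2n|\bar w|}{n-1}\le8K.$$
If $|\bar w|>2K$, then $h(\bar w)=0$. Moreover $|\bar w_{-a}|+|\bar w_{-a'}|\ge|\bar w|>2K$ for $a\ne a'$, so at most one $h(\bar w_{-a})$ is nonzero. The sum is then at most $K$. ∎

### A.2. Proof of Lemma 2

By (3.3), $E|W_1-\mu|^2\le C/\pi$ and $E|W_1-\mu|^3\le C/\pi^2$.

(a) Let $F$ have second partial derivatives bounded by $M$ on the nonnegative orthant. Starting from $F(\mu,\dots,\mu)$, replace $\mu$ by $W_a$ in positions $a=1,\dots,n$ in turn. At each step the linear Taylor term has mean zero, so
$$|EF(W_1,\dots,W_n)-F(\mu,\dots,\mu)|\le CnM/\pi.\tag{A.1}$$
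Note that $T_s(\mu,\dots,\mu)=g(\mu)$. Taking $F=T_1$ and $M=Cn^{-2}$ settles $s=1$.

For $T_2$, expand one order further. By Lemma 1(a), step $a$ changes the mean by $EH_a(W_1,\dots,W_{a-1})+O(n^{-3}\pi^{-2})$, where
$$H_a(w_1,\dots,w_{a-1})=\tfrac12{\rm tr}\{{\rm cov}(W_1)\,\nabla_a^2T_2(w_1,\dots,w_{a-1},\mu,\dots,\mu)\}.$$
By Lemma 1, $H_a(\mu,\dots,\mu)=0$, and the second derivatives of $H_a$ are bounded by $Cn^{-4}/\pi$. So (A.1) gives $|EH_a|\le Cn^{-3}\pi^{-2}$. Summing over the $n$ steps settles $s=2$.

(b) Suppose that a variable $W$ occupies position $a$ and $m\ge1$ other positions. Write $T(x,y)$ for $T_s$ with $x$ in position $a$ and $y$ in those $m$ positions. Let $W'$ be a fresh independent copy of $W$. By exchangeability,
$$E\{T(W,W)-T(W',W)\}=\tfrac12E\{T(W,W)-T(W',W)-T(W,W')+T(W',W')\}.$$
By Lemma 1(a), the mixed difference on the right is at most $Cmn^{-2}|W-W'|^2$ in absolute value. Putting $W'$ in position $a$ therefore removes $m$ tied pairs and changes the mean by at most $Cm/(n^2\pi)$. Repeat until no ties remain. ∎

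### A.3. Proof of Lemma 3

Under RAS, $m_i$ is binomial with mean $nB/N\le1$. Under SAS, it is binomial with $B$ trials and success probability at most $n/(N-n+1)$. Its mean is then at most 2, because either $B=1$ or $n\le N/2$. In both cases,
$$Ee^{m_i}-1\le\exp\{(e-1)Em_i\}-1\le C\,Em_i.$$
Since $\sum_im_i=nB$, Markov's inequality gives $\sum_i(e^{m_i}-1)=O_p(nB)$. This implies the first two claims. Finally, $E\bar D=\binom n2/N$ under RAS, and $\bar D=0$ under SAS. ∎

### A.4. Proof of Theorem 1

Fix $\eta\in(0,1)$. By Lemma 3, with probability at least $1-\eta$ the indices satisfy
$$\sum_im_i^2\le CnB,\qquad\max_im_i\le C\log N,\qquad\bar D\le Cn^2/N,\tag{A.2}$$
where $C$ depends on $\eta$. Condition on such indices. The rows remain iid.

*Step 1: cutoff.* Replace $W$ by its positive and negative parts $(W^+,W^-)$, and $g$ by $(x,y)\mapsto g(x-y)$. This changes neither $G$ nor $|W|$, so we may assume that $W\ge0$.

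Multiply $g$ by $\chi(x-\mu)$, where $\chi$ is a fixed smooth function that equals one near $0$ and is supported in $\{|x|<1/K\}$. Since $|\mu|\le K$, the product satisfies the hypotheses of Lemma 1 with a larger constant.

We check that the cutoff is immaterial. There are at most $2N$ lists $S_k$ and $S_{k,-a}$. An average over any of them gives the rows weights that sum to one and are at most $C\log N/n$. Apply Lemma 4 of Appendix C to each coordinate, with $x=t+2\log N$, and take a union bound. With probability $1-O(1/N)$, for all these lists and all $G$,
$$|\langle W\rangle-\mu|\le C(\sqrt\zeta+\zeta),\qquad\zeta=\frac{(t+\log N)\log N}{n\pi_{\min}}\to0.\tag{A.3}$$
On this event, for large $N$, every $\widehat G$ equals its cutoff version
$$F_G=\frac1B\sum_{k=1}^BT_s(W_i:i\in S_k).$$

*Step 2: fluctuation.* By Lemma 1(a), $F_G$ is Lipschitz in $W_i$ with constant $Cm_i/(nB)$. Apply Lemma 4 with $x=t+\log(4/\eta)$ and use (A.2). With probability at least $1-\eta$, we have $|F_G-EF_G|\le Cr(\pi_G)$ for all $G$.

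*Step 3: mean.* By Lemma 2(b) and (A.2), $|EF_G-\theta_s|\le C/(N\pi_G)\le Cr(\pi_G)$. Take $\Delta_G=\theta_s-g(\mu)$, which does not depend on the indices. Lemma 2(a) gives the required bound on $\Delta_G$. ∎

### A.5. Proof of Theorem 2

The measures are scale invariant, so let $\sigma_y=1$. Put
$$g(x)=\frac{x_1^2}{x_2(x_4-x_3^2)}.$$
For a quantitative feature, $R_j^2=g(\langle W\rangle)$ with $W=(X_jY,X_j^2,Y,Y^2)$. By Assumption 1, this statistic is 1-regular. Call it $G_{j0}$.

For a qualitative feature, $Y-u_j$ is constant on each level. Thus $Y$ and $u_j$ have the same within-level sum of squares:
$$\langle\mathcal Z_{jl}Y^2\rangle-\frac{\langle\mathcal Z_{jl}Y\rangle^2}{\langle\mathcal Z_{jl}\rangle}=\langle\mathcal Z_{jl}u_j^2\rangle-\frac{\langle\mathcal Z_{jl}u_j\rangle^2}{\langle\mathcal Z_{jl}\rangle}.$$
Summing over $l<l_j$ and dividing by $\hat\sigma^2$ gives
$$R_j^2=G_{j0}+\sum_{l<l_j}\pi_{jl}\kappa_{jl}^2\,G_{jl},\tag{A.4}$$
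where
$$G_{j0}=\frac{\langle I(Z_j<l_j)(Y^2-u_j^2)\rangle}{\hat\sigma^2},\qquad G_{jl}=g(\langle W_{jl}\rangle),\qquad W_{jl}=\Big(\frac{\mathcal Z_{jl}u_j}{\pi_{jl}\kappa_{jl}},\frac{\mathcal Z_{jl}}{\pi_{jl}},Y,Y^2\Big).$$
Since $Y$ and $u_j$ are sub-Gaussian, $G_{j0}$ is 1-regular. Its population value is $\mathcal R_j^2$. Conditioning on $Z_j=l$ in the first two coordinates shows that $W_{jl}$ satisfies (3.3) with $\pi=\pi_{jl}$. Since $EW_{jl}=(0,1,0,1)$, the statistic $G_{jl}$ is $\pi_{jl}$-regular with population value $0$. There are at most $pL=e^t$ statistics in all.

Assumption 2(a) gives $\pi_{\min}\ge1/N$ for large $N$. Hence (3.2) yields $\kappa_{jl}^2\le C\log N$ and $\kappa_{jl}^2\sqrt{\pi_{jl}}\le C$. Assumption 2(a) also gives
$$\epsilon_N:=L\Big(\frac t{nB}\Big)^{1/2}+\frac{Lt\log^3N}{nB}=o(N^{-\nu}).$$

*AVS and DAS.* Both are linear in the statistic, and by (A.3) all denominators are positive with probability tending to one. Apply Theorem 1 to the terms of (A.4). Their weighted biases sum to at most $Cb$. Their weighted random errors sum, uniformly in $j$, to $O_p(1)$ times
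$$r(1)+\sum_{l<l_j}\pi_{jl}\kappa_{jl}^2\,r(\pi_{jl})\le C\epsilon_N.$$

*AMS.* Condition on (A.2). Pooled averages have weights $\omega_i=m_i/(nB)$. By Lemma 4, $|\langle W\rangle-\mu|=O_p\{r(\pi_G)\}$ uniformly over our statistics. In particular, $\hat\sigma^2\to1$ in probability and $\max_j|G_{j0}-\mathcal R_j^2|=O_p(\epsilon_N)$.

For the level terms, let $V=\langle\mathcal Z_{jl}\rangle/\pi_{jl}$ and $v=\sum_i\omega_i^2/\pi_{jl}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-\lambda V}\le\exp(-\lambda+\lambda^2v/2)$ for $\lambda\ge0$. Taking $\lambda=1/(2v)$ gives
$$P(V\le1/2)\le e^{-1/(8v)}\le e^{-nB\pi_{\min}/C}.$$
As $t\ll nB\pi_{\min}$, all these $V$ exceed $1/2$ with probability tending to one. Therefore $G_{jl}=O_p\{r(\pi_{jl})^2\}$ uniformly. The same condition gives
$$\pi_{jl}\,r(\pi_{jl})^2\le Ct\log^2N/(nB),\tag{A.5}$$
so the sum in (A.4) is $O_p(\epsilon_N)$ uniformly in $j$. ∎

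## Appendix B. Proof of Theorem 3

Let $v={\rm cov}(\mathcal X^*,Y/\sigma_y)$. By the Cauchy–Schwarz inequality,
$$\|v\|_2^2={\rm cov}(v^\top\mathcal X^*,Y/\sigma_y)\le(v^\top\Sigma v)^{1/2}\le\tau_{\max}^{1/2}\|v\|_2.$$
Hence
$$\sum_j\mathcal R_j^2\le\|v\|_2^2\le\tau_{\max}.\tag{B.1}$$
From Theorem 2 we use only that, uniformly in $j$,
$$\widehat R_j^2=\{1+o_p(1)\}\mathcal R_j^2+O_p(N^{-\nu}+b).\tag{B.2}$$

In case (a), with probability tending to one, every $j\in\mathcal M_T$ has $\widehat R_j^2\ge R_{\min}/2>c$.

In case (b), with probability tending to one, every $j\in\widehat{\mathcal M}$ has $\mathcal R_j^2>c/(1+\eta)$. Then (B.1) gives the first bound. If the covariates are independent, then $\mathcal R_j^2=0$ for $j\notin\mathcal M_T$. So $\widehat{\mathcal M}\subset\mathcal M_T$ on the same event, and $|\mathcal M_T|\le\tau_{\max}/R_{\min}$ by (B.1). Comparing these two bounds with $m_{\max}$ gives (3.5). ∎

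## Appendix C. A Technical Lemma

**Lemma 4.** Let $W_1,\dots,W_N$ be independent and satisfy (3.3). Suppose that $|F(w)-F(w')|\le\sum_i\omega_i|w_i-w_i'|$ on the product of their ranges. For $x>0$, with probability at least $1-2e^{-x}$,
$$|F-EF|\le8K\Big\{\Big(\frac x\pi\sum_i\omega_i^2\Big)^{1/2}+\frac x\pi\max_i\omega_i\Big\}.$$

*Proof.* Let $E_i$ denote expectation given $W_1,\dots,W_i$, and put $d_i=E_iF-E_{i-1}F$. By independence, $|d_i|\le\omega_i(|W_i|+E|W_i|)$. Thus $E_{i-1}|d_i|^q\le q!(2K\omega_i)^q\pi^{1-q}$. For $|\lambda|\le\lambda_0:=\pi/(4K\max_i\omega_i)$,
$$E_{i-1}e^{\lambda d_i}\le1+\pi\sum_{q\ge2}(2K\omega_i|\lambda|/\pi)^q\le\exp(8K^2\omega_i^2\lambda^2/\pi).$$
Iterating gives $Ee^{\lambda(F-EF)}\le e^{v\lambda^2/2}$, where $v=16K^2\sum_i\omega_i^2/\pi$. Markov's inequality with $|\lambda|=\min\{(2x/v)^{1/2},\lambda_0\}$ then yields
$$P\{|F-EF|>(2vx)^{1/2}+2x/\lambda_0\}\le2e^{-x}.\qquad∎$$

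## Appendix D. Other Centering Conventions

The proofs above do not depend on this appendix. We again take $\sigma_y=1$.

*Averaged variance in AMS.* Suppose that the pooled $\hat\sigma^2$ is replaced by the average of the subsample variances. This lowers it by at most $B^{-1}\sum_k\langle Y\rangle_{S_k}^2$, which has mean at most $1/n+1/N$. All scores are therefore multiplied by one factor $1+O_p(1/n)$. So (B.2) and Theorem 3 still hold.

*Centering every list.* Suppose that each list, including the leave-one-out and pooled lists, is centered before $R_j^2$ is computed. Count the baseline as a level in $\mathcal R_j^2$, $b$, and $\mathcal X^*$. For a quantitative feature, $R_j^2$ is the squared sample correlation, which is 1-regular. For a qualitative feature, (A.4) holds with the sum over $l\le l_j$ and with
$$G_{j0}=\{\langle Y^2-u_j^2\rangle-\langle Y\rangle^2\}/\hat\sigma^2,$$
which is also 1-regular. The proofs of Theorems 2 and 3 are unchanged.

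*AMS from separately centered subsamples.* Again count the baseline as a level, and assume both parts of Assumption 2. Let $\hat c(U,V)$ be the average of the $B$ subsample covariances of $U$ and $V$. The measure is
$$\widehat R_j^2=\sup_U\frac{\hat c(U,Y)^2}{\hat c(U,U)\,\hat c(Y,Y)}.$$
Here $U=X_j$, or $U$ ranges over the variables $\sum_lv_l\mathcal Z_{jl}/\sqrt{\pi_{jl}}$ with $EU=0$ and $\|v\|_2=1$. Likewise $\mathcal R_j^2=\sup_U{\rm cov}(U,Y)^2$.

By (A.3), all subsample level frequencies are $\pi_{jl}\{1+o_p(1)\}$, and all subsample variances of $X_j$ and $Y$ are $1+o_p(1)$. Since a sample variance equals $\min_z\langle(U-z)^2\rangle$, the denominator is $1+o_p(1)$ uniformly.

For the numerator, $\hat c(X_j,Y)$ is the AVS version of a 1-regular statistic. Similarly, $\hat c(\mathcal Z_{jl},Y)/(\pi_{jl}\sqrt{\log N})$ is the AVS version of a $\pi_{jl}$-regular statistic, by the argument for (3.2) applied to $Y$. On distinct rows, a sample covariance has mean $1-1/n$ times the true covariance. By Lemma 4, the cutoff acts with probability $O(N^{-4})$. These statistics have second moments $O(N^2)$, so the cutoff changes their means by $O(1/N)$.

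Theorem 1, (A.5), and the Cauchy–Schwarz inequality over levels now give, uniformly in $j$ and $U$,
$$\hat c(U,Y)=(1-1/n)\,{\rm cov}(U,Y)+O_p(\epsilon_N^{1/2}).$$
Since $\epsilon_N=o(N^{-\nu})$, squaring gives (B.2) with $b=0$. Theorem 3 follows.
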